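\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cA}{\mathcal{A}}
\DeclareMathOperator{\rk}{rk}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\BlkDiag}{BlkDiag}

\begin{document}

\title{The Minimum Bandwidth of Linear Signal Fusion\\ in Large Generic Sensor Networks at High SNR}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Distributed spatial filtering algorithms save bandwidth by letting each sensor node transmit linear combinations of its channels, and non-smooth regularizers save more by switching nodes off. We determine how far linear compression can go when it may also combine different time samples. We consider temporally white signals with known, constant and instantaneous mixing, $Q$ targets, $S$ interferers, and $K$ nodes with $m<S$ channels each. The error is required to stay within a constant factor of that of the centralized Wiener filter as the sensor noise vanishes. For fixed $Q,S,m$, large $K$ and almost every network, the minimum total number of transmitted signals is $Q+1/m+\Theta(K^{-1/(m(S-m))})$. The limit does not depend on $S$, whereas node selection needs at least $(Q+S)/m$ signals. For one target and single-channel nodes, we also obtain the trade-off between bandwidth and accuracy in almost every sufficiently large network. It is a staircase: for each integer $\ell\ge1$ and any bandwidth strictly between $1+1/\ell$ and $1+1/(\ell-1)$, the optimal mean squared error is of order $\sigma^{2/\ell}$ as the noise variance $\sigma^2$ tends to zero. The schemes are explicit, and the lower bounds hold for all linear schemes of any block length.
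\end{abstract}

\section{Introduction}

When several microphones, antennas or electrodes record the same sources, a weighted sum of their signals can suppress interference that no single sensor could remove. The multichannel Wiener filter chooses the weights that minimize the mean squared error (MSE) on a set of target signals.

In a wireless sensor network, the sensors belong to different nodes, and forming this sum costs bandwidth. The distributed adaptive signal fusion (DASF) framework \cite{dasf} limits the cost by having each node transmit only a few linear combinations of its channels. Hovine and Bertrand \cite{nsdasf,nsdasfj} extended DASF to non-smooth problems (NS-DASF), so that a sparsity-promoting regularizer can silence the nodes that contribute little. This raises two questions. How much bandwidth does the filtering task really need, and can node selection reach that minimum?

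Earlier work on linear compression designs encoders for a given observation vector at each node \cite{dklt,schizas,dmwf}, or bounds their performance by cut-set arguments \cite{goela}. To our knowledge, it does not determine the minimum over all block lengths. Related problems, in which bits or symbols are counted and the encoders are arbitrary, are studied in \cite{kp,sps} and, for generic linear observations, in \cite{sun}. We keep the measure used for DASF, which is the number of linearly compressed signals.

If the signals are white in time and the mixing is constant and instantaneous, the centralized filter has no use for past samples. One might expect the same of the encoders. In this paper, we show that this is false. The following results hold for almost every such network, with known mixing matrices, fixed numbers of sources and channels per node, and noise variance $\sigma^2\to0$.
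\begin{itemize}
\item With $Q$ targets, $S$ interferers and $K$ nodes of $m<S$ channels, the minimum bandwidth for an MSE of order $\sigma^2$ is $Q+1/m+\Theta(K^{-1/(m(S-m))})$ for large $K$ (Theorem \ref{thm:main}). In the limit, all interferers together cost $1/m$ of a signal.
\item Node selection needs at least $(Q+S)/m$ signals. Applying the usual convex regularizers to blocks of samples does not help (Proposition \ref{prop:spatial}).
\item For $Q=m=1$ and enough nodes, the optimal MSE has order $\sigma^2,\sigma,\sigma^{2/3},\dots$ on the successive open intervals delimited by the bandwidths $2,\frac32,\frac43,\dots$ (Theorem \ref{thm:stair}). The minimum bandwidth for a vanishing MSE is $1+\Theta(K^{-1/S})$ (Theorem \ref{thm:vanish}).
\end{itemize}
A gain already appears with five nodes. To approach the limits, however, our generic schemes need a number of nodes that is exponential in $S$.

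The monomials in our encoders come from the interference alignment of Cadambe and Jafar \cite{cj}, which has also been used for storage repair \cite{cjmrs}. Their scheme relies on coefficients that vary over time or frequency. Here the coefficients are constant, and the variation is supplied by the nodes. Packing independent instances to save download is known in secret sharing \cite{fikw}. Accepting a small error in exchange for fewer terms is the idea behind border rank \cite{bini}, and it saves nearly a factor two in coded matrix multiplication \cite{jeong}. As in \cite{liozgur}, our main lower bound measures how far a subspace is from being invariant. We make it tight in $K$ by using the classical linearization of polynomials by generalized Clifford matrices \cite{childs,bh}.

\section{Problem Statement}
\label{sec:problem}

Each of the $K$ nodes observes an $m$-channel signal
\begin{equation}
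\label{eq:model}
y_k(t)=H_kd(t)+A_ks(t)+\sigma n_k(t),
\end{equation}
where $d(t)\in\R^Q$ contains the targets, $s(t)\in\R^S$ the interferers, and $n_k(t)\in\R^m$ the sensor noise. The entries of $d$, $s$ and the $n_k$, at all instants, are uncorrelated and have zero mean and unit variance. The matrices $H_k$ and $A_k$ are constant and known. We assume $1\le m\le S$, since otherwise a node could cancel the interference on its own. When $Q=m=1$, we write $H_k=h_k$ and $A_k=a_k^T$.

For this task, NS-DASF solves problems of the form
\begin{equation}
\label{eq:nsdasf}
\min_{X_1,\dots,X_K}\ \mathbb{E}\Big\|\sum_kX_k^Ty_k(t)-d(t)\Big\|^2+\sum_kg_k(X_k),
\end{equation}
with convex and possibly non-smooth $g_k$. Transmitting $X_k^Ty_k(t)$ takes $\rank X_k$ signals, and none if $X_k=0$.

We allow a larger class. A \emph{linear scheme} with block length $N$ stacks $N$ consecutive samples into $\bar y_k\in\R^{mN}$. Node $k$ broadcasts
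\[
z_k=C_k\bar y_k\in\R^{r_k}.
\]
A receiver stacks these vectors into $z\in\R^T$, with $T=\sum_kr_k$, and outputs an estimate $Wz$ of the target block $\bar d\in\R^{QN}$. The \emph{bandwidth} of the scheme is $T/N$, and its MSE is $\mathbb{E}\|Wz-\bar d\|^2/N$. Any sensors at the receiver are counted like those of another node. Adding linear functions of earlier broadcasts to $z_k$ would change nothing, because the receiver can subtract them.

Let $D(\beta,\sigma)$ be the infimum of the MSE over all linear schemes of bandwidth at most $\beta$. Both the block length and the matrices may depend on $\sigma$. We study $D$ and the two thresholds
\[
\beta^\star=\inf\{\beta: D(\beta,\sigma)=O(\sigma^2)\},\qquad
\beta^\circ=\inf\{\beta: D(\beta,\sigma)\to0\},
\]
where $\sigma\to0$. Constants in estimates involving $\sigma$ may depend on the network and on $\beta$.

A property holds for a \emph{generic} network if it holds outside a Lebesgue-null set of $(H_k,A_k)_k$. For a generic network with $Km\ge Q+S$, the centralized Wiener filter has an MSE of order $\sigma^2$. Hence $\beta^\star$ is the bandwidth needed to stay within a fixed number of decibels of that filter.

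We will repeatedly use one fact about interpolation. If $f_1,\dots,f_p$ are linearly independent polynomials, then
\begin{equation}
\label{eq:interp}
\rank\,[f_i(x_k)]_{k\le K,\,i\le p}=\min(K,p)\quad\text{for almost all }x_1,\dots,x_K.
\end{equation}
Indeed, the vectors $(f_i(x))_i$ span $\R^p$, so some minor of that size is a non-zero polynomial in the points.

\section{Space-Time Fusion}
\label{sec:scheme}

We begin with one target, two interferers and five single-channel nodes. Node selection must keep three nodes. Suppose instead that each node sends one number for every two samples, namely $z_k=a_{k1}y_k(1)+a_{k2}y_k(2)$. Up to noise,
\begin{align*}
z_k={}&h_ka_{k1}\,d(1)+h_ka_{k2}\,d(2)\\
&+a_{k1}^2\,s_1(1)+a_{k1}a_{k2}\big(s_2(1)+s_1(2)\big)+a_{k2}^2\,s_2(2).
\end{align*}
The four interference samples enter through only three quantities. The receiver has five equations in five unknowns, and recovers both target samples with bandwidth $5/2$.

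For the general case, write $A_k=[A_k',A_k'']$, where $A_k'$ is $m\times m$ and generically invertible. Define
\[
Z_k=(A_k')^{-1}A_k'',\qquad \tilde H_k=(A_k')^{-1}H_k,\qquad \tilde y_k=(A_k')^{-1}y_k .
\]
Up to noise, the $i$-th channel of $\tilde y_k$ is
\begin{equation}
\label{eq:normalized}
\tilde y_{k,i}=\sum_{q=1}^Q\tilde H_{k,iq}\,d_q+s_i+\sum_{b=1}^{S-m}Z_{k,ib}\,s_{m+b}.
\end{equation}
The matrix $Z_k$ has $\delta$ entries, and there are $p_j$ monomials $Z_k^\alpha$ of degree $|\alpha|\le j$ in these entries, where
\[
\delta=m(S-m),\qquad p_j=\binom{j+\delta}{\delta}.
\]
For an integer $j\ge1$, the following procedure uses $p_j+mQp_{j-1}$ nodes.
\begin{enumerate}
\item \textit{Labelling:} A block consists of $N=mp_{j-1}$ instants. All nodes label them in the same way by the pairs $(i,\alpha)$ with $1\le i\le m$ and $|\alpha|\le j-1$.
\item \textit{Fusion:} Node $k$ transmits the single number
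\begin{equation}
\label{eq:encoder}
z_k=\sum_{(i,\alpha)}Z_k^\alpha\;\tilde y_{k,i}(i,\alpha).
\end{equation}
\item \textit{Interpolation:} The receiver finds the polynomial in $(Z,\tilde H)$ that takes the value $z_k$ at each point $(Z_k,\tilde H_k)$ and lies in the span of
\begin{equation}
\label{eq:monomials}
\{Z^\alpha:|\alpha|\le j\}\ \cup\ \{Z^\alpha\tilde H_{iq}:|\alpha|\le j-1,\ i\le m,\ q\le Q\}.
\end{equation}
\item \textit{Output:} The coefficient of $Z^\alpha\tilde H_{iq}$ is the estimate of $d_q(i,\alpha)$.
\end{enumerate}

There are as many monomials in \eqref{eq:monomials} as nodes, so by \eqref{eq:interp} the interpolation is generically unique. Substituting \eqref{eq:normalized} into \eqref{eq:encoder} shows that the interferers only affect the coefficients of the first family. The estimate is therefore exact when $\sigma=0$. Since the scheme does not depend on $\sigma$, its MSE is a constant times $\sigma^2$. Its bandwidth is
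\begin{equation}
\label{eq:upper}
\frac{p_j+mQp_{j-1}}{mp_{j-1}}=Q+\frac1m+\frac{\delta}{mj}.
\end{equation}
The encoder of node $k$ depends only on that node's own matrix $A_k$.

Less bandwidth suffices if a little interference may remain. Let $Q=m=1$, $x_k=a_k/h_k$, $1\le\ell\le j$ and $0<\eta\le1$. In the \emph{graded scheme}, the instants are labelled by the multi-indices $\alpha\in\mathbb{N}^S$ with $j-\ell\le|\alpha|\le j-1$, and node $k$ transmits
\begin{equation}
\label{eq:graded}
z_k=\sum_\alpha\eta^{\,j-1-|\alpha|}\,x_k^\alpha\,y_k(\alpha)/h_k .
\end{equation}
Up to noise of variance $O(\sigma^2)$, this is the value at $x_k$ of a polynomial whose monomials have degrees $j-\ell,\dots,j$. We use one node per monomial and interpolate. The interpolation matrix does not depend on $\eta$. For each label $\alpha$, the coefficient of $x^\alpha$ is
\[
\eta^{\,j-1-|\alpha|}\Big(d(\alpha)+\eta\sum_is_i(\alpha-e_i)\Big),
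\]
where $e_i$ is the $i$-th unit multi-index and the sum runs over those $i$ for which $\alpha-e_i$ is a label. Dividing by the power of $\eta$ gives an MSE of $O(\eta^2+\sigma^2\eta^{-2(\ell-1)})$. Take $\eta=\sigma^{1/\ell}$, and let $\mu_i=\binom{i+S-1}{S-1}$ be the number of monomials of degree $i$. The scheme then has
\begin{equation}
\label{eq:gradedperf}
\text{MSE}=O(\sigma^{2/\ell}),\qquad
\text{bandwidth}=1+\frac{\mu_j}{\mu_{j-\ell}+\dots+\mu_{j-1}}.
\end{equation}

\section{Optimality}
\label{sec:optimality}

The reason why \eqref{eq:upper} cannot be improved much is the following. If the interference occupies few dimensions, the space it occupies is almost invariant under multiplication by the entries of the $Z_k$. With only $K$ nodes, the target responses $\tilde H_k$ are polynomials of degree $O(K^{1/\delta})$ in these entries. A space that is too close to invariant will therefore also contain part of the target.

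Two tools make this argument precise. The first writes a polynomial of degree $j$ as a product of $j$ linear matrix factors, however many monomials it has. It is classical \cite{childs,bh}, and we recall its proof.

\begin{lemma}
\label{lem:clifford}
For every homogeneous polynomial $f$ of degree $j\ge1$, there are an integer $R$ and a complex $R\times R$ matrix $L(x)$, linear in $x$, such that $L(x)^j=f(x)I_R$. The same holds for every polynomial of degree at most $j$, with $L$ affine.
\end{lemma}

\begin{proof}
Write $f=\sum_{\nu=1}^p\prod_{i=0}^{j-1}\lambda_{\nu,i}$ with linear forms $\lambda_{\nu,i}$. Let $B_\nu$ be the $j\times j$ cyclic shift with weights $\lambda_{\nu,i}$, so that $B_\nu^j=\prod_i\lambda_{\nu,i}\,I$. Let $\zeta$ be a primitive $j$-th root of unity and $\Omega=\mathrm{diag}(1,\zeta,\dots,\zeta^{j-1})$. Then $\Omega B_\nu=\zeta B_\nu\Omega$. The matrices
\[
L_\nu=\Omega^{\otimes(\nu-1)}\otimes B_\nu\otimes I_j^{\otimes(p-\nu)}
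\]
thus satisfy $L_{\nu'}L_\nu=\zeta L_\nu L_{\nu'}$ for $\nu<\nu'$. If $YX=\zeta XY$, then $(X+Y)^j=X^j+Y^j$, because the intermediate Gaussian binomial coefficients vanish at $\zeta$. By induction, $(\sum_\nu L_\nu)^j=\sum_\nu L_\nu^j=fI$. The last claim follows by homogenization.
\end{proof}

The second tool is needed because a good scheme only cancels the interference approximately, and its block length may grow as $\sigma\to0$. We replace the rank by a version that ignores vanishing singular values. This is a concrete form of the Murray--von Neumann dimension \cite{mvn}.

Fix a sequence of block lengths $N_n$. Limits in $n$ are taken along a fixed non-principal ultrafilter, so that every bounded sequence has a limit. For a sequence $X=(X_n)$ of complex matrices with $O(N_n)$ rows and columns, let
\[
\nu_X(\tau)=\lim_n\frac{\#\{\text{singular values of $X_n$ above }\tau\}}{N_n},
\qquad \rk X=\sup_{\tau>0}\nu_X(\tau).
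\]
We call $X$ \emph{tame} if $\nu_X(\tau)\to0$ as $\tau\to\infty$. If $\|X_n\|_F^2=O(N_n)$, then $X$ is tame. If $\|X_n\|_F^2=o(N_n)$, then $\rk X=0$. We also write
\[
\rk(X\mid Y)=\rk[X,Y]-\rk Y
\]
for the dimension that the columns of $X$ add to those of $Y$.

\begin{lemma}
\label{lem:rank}
Sums, products and fixed block arrangements of tame sequences are tame. Adding a sequence with $\rk=0$ does not change $\rk$. For tame sequences of compatible sizes, with $Y'$ possibly absent,
\begin{align}
\rk(XB+YB'\mid Y)&\le\rk(X\mid Y),\label{eq:r1}\\
\rk(BX\mid[BY,Y'])&\le\rk(X\mid Y),\label{eq:r2}\\
\rk([X,X']\mid Y)&\le\rk(X\mid Y)+\rk(X'\mid Y),\label{eq:r3}\\
\rk(X\mid Y)&\le\rk(X\mid X')+\rk(X'\mid Y).\label{eq:r4}
\end{align}
\end{lemma}

\begin{proof}
By the singular value inequalities for sums and products, both $\nu_{X+Y}(\tau+\tau')$ and $\nu_{XY}(\tau\tau')$ are at most $\nu_X(\tau)+\nu_Y(\tau')$. This gives the closure properties, the subadditivity of $\rk$, and $\rk XY\le\min(\rk X,\rk Y)$ for tame sequences. In particular \eqref{eq:r1} holds, and elementary block operations with tame multipliers preserve $\rk$.

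The function $\rk$ is additive on block-diagonal matrices. Moreover,
\begin{equation}
\label{eq:triangular}
\rk\begin{bmatrix}X&Y\\0&X'\end{bmatrix}\ge\rk X+\rk X'.
\end{equation}
To see this, remove the singular values of $Y$ above $c$. This changes the left side by at most $\nu_Y(c)$, which is arbitrarily small for large $c$. Then compress the matrix to the singular vectors of $X$ and $X'$ whose singular values exceed $\tau$. The result is square and block triangular, and its inverse has norm at most $1/\tau+c/\tau^2$. Its $\rk$ is therefore $\nu_X(\tau)+\nu_{X'}(\tau)$. Letting $\tau\to0$ proves \eqref{eq:triangular}.

One row operation and one column operation transform
\[
\begin{bmatrix}X&Y&0&0\\0&0&BY&Y'\end{bmatrix}
\quad\text{into}\quad
\begin{bmatrix}X&Y&0&0\\BX&0&BY&Y'\end{bmatrix}.
\]
After exchanging the first two block columns, \eqref{eq:triangular} gives
\[
\rk[X,Y]+\rk[BY,Y']\ge\rk Y+\rk[BX,BY,Y'],
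\]
which is \eqref{eq:r2}. Finally,
\[
\rk(X\mid Y)\le\rk([X,X']\mid Y)=\rk(X'\mid Y)+\rk(X\mid[X',Y]).
\]
Applying \eqref{eq:r2} with $B=I$ to the last term gives \eqref{eq:r3} and \eqref{eq:r4}.
\end{proof}

In all lower bounds, we may assume that each $C_k$ has orthonormal rows, since only its row space matters. The noise in $z$ is then white with variance $\sigma^2$. Let $\cH$ and $\cA$ be the matrices that map the target block and the interference block to $z$. Then
\begin{equation}
\label{eq:mse}
N\cdot\text{MSE}=\|W\cH-I\|_F^2+\|W\cA\|_F^2+\sigma^2\|W\|_F^2 .
\end{equation}
For scalars $x_1,\dots,x_K$ attached to the nodes, we write
\[
\hat x=\BlkDiag(x_1I_{r_1},\dots,x_KI_{r_K}).
\]
We are now ready for the main result.

\begin{theorem}
\label{thm:main}
Consider a generic network \eqref{eq:model} with $1\le m\le S$, and let $j\ge1$ be an integer.
\begin{itemize}
\item[(a)] If $K\ge p_j+mQp_{j-1}$, then $\beta^\star\le Q+\frac1m+\frac{\delta}{mj}$.
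\item[(b)] We have $\beta^\star\ge Q+\frac1m$. If $m<S$ and $K\le p_j$, then $\beta^\star\ge Q+\frac1m+\frac1{m\delta j}$.
\end{itemize}
Consequently, for fixed $Q,S,m$ with $m<S$,
\[
\beta^\star=Q+\frac1m+\Theta\big(K^{-1/(m(S-m))}\big)\qquad\text{as }K\to\infty,
\]
with constants that depend only on $Q,S,m$. If $m=S$ and $K>mQ$, then $\beta^\star=Q+1/m$.
\end{theorem}

\begin{proof}
Part (a) is \eqref{eq:upper}. For (b), take $\sigma_n\to0$ and schemes with block lengths $N_n$, bandwidth at most $\beta$ and MSE $O(\sigma_n^2)$. By \eqref{eq:mse}, the sequence $W$ is tame and
\begin{equation}
\label{eq:null}
\rk(W\cH-I)=\rk(W\cA)=0 .
\end{equation}

Express $z_k$ in terms of the normalized channels $\tilde y_{k,i}$. Let $U_i$ be the $T\times N$ matrix that stacks, over all nodes, the coefficients applied to the $N$ samples of the $i$-th normalized channel. Its norm is bounded in terms of the $A_k'$. Put $U=[U_1,\dots,U_m]$. By \eqref{eq:normalized},
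\[
\cH=[\cH_1,\dots,\cH_Q],\qquad \cA=[U,\cA_1,\dots,\cA_{S-m}],
\]
where $\cH_q=\sum_i\hat H_{iq}U_i$ and $\cA_b=\sum_i\hat Z_{ib}U_i$. Here $\hat H_{iq}$ and $\hat Z_{ib}$ are the diagonal matrices built from the scalars $\tilde H_{k,iq}$ and $Z_{k,ib}$. Multiplying by $W$ and using \eqref{eq:r2} and \eqref{eq:null}, we get
\begin{equation}
\label{eq:separate}
\rk(\cH\mid\cA)\ge Q,\qquad \rk(\cH_1\mid U)\ge1 .
\end{equation}
Since $[\cH,\cA]$ has at most $\beta N$ rows, it follows that $\rk\cA\le\beta-Q$.

\emph{The first bound.} Let $V=[U_1^T,\dots,U_m^T]^T$ and $\omega=\rk U$. The matrix $V$ has $N$ columns and $\cH_1=[\hat H_{11},\dots,\hat H_{m1}]V$, so $\rk V=1$. We also have $V=(I_m\otimes U)J$ for a bounded matrix $J$. Hence
\begin{equation}
\label{eq:slack}
0\le\rk(I_m\otimes U\mid V)=m\omega-1 .
\end{equation}
Thus $1/m\le\omega\le\rk\cA\le\beta-Q$, which proves $\beta\ge Q+1/m$.

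\emph{Near invariance.} From now on, let $m<S$ and $\varepsilon=\beta-Q-1/m$. Multiply both matrices in \eqref{eq:slack} on the left by $[\hat Z_{1b},\dots,\hat Z_{mb}]$. This turns $V$ into the block $\cA_b$ of $\cA$, so \eqref{eq:r2} gives
\[
\rk([\hat Z_{1b}U,\dots,\hat Z_{mb}U]\mid\cA)\le m\omega-1 .
\]
Let $U^+$ be the concatenation of all the matrices $\hat Z_{ib}U$. By \eqref{eq:r3} and \eqref{eq:r4},
\begin{equation}
\label{eq:invariance}
\begin{split}
\rk(U^+\mid U)&\le(S-m)(m\omega-1)+(\beta-Q-\omega)\\
&=\varepsilon+(\delta-1)(\omega-1/m)\le\delta\varepsilon .
\end{split}
\end{equation}

\emph{Polynomials.} Let $f$ be a polynomial of degree at most $j$ in the entries of $Z$, and let $\hat f$ be built from the scalars $f(Z_k)$. Take $L(Z)=L_0+\sum_{i,b}Z_{ib}L_{ib}$ from Lemma \ref{lem:clifford}, and set
\[
\hat L=L_0\otimes I_T+\sum_{i,b}L_{ib}\otimes\hat Z_{ib},\qquad U_R=I_R\otimes U .
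\]
The $\hat Z_{ib}$ commute, so $\hat L^j=I_R\otimes\hat f$. Furthermore,
\[
\hat LU_R=U_R(L_0\otimes I)+\sum_{i,b}(I_R\otimes\hat Z_{ib}U)(L_{ib}\otimes I).
\]
By \eqref{eq:r1} and \eqref{eq:invariance}, $\rk(\hat LU_R\mid U_R)\le R\delta\varepsilon$. By \eqref{eq:r2}, the same bound holds for $\rk(\hat L^{i+1}U_R\mid\hat L^iU_R)$ for every $i$. Adding $j$ of these bounds with \eqref{eq:r4}, and dividing by $R$, yields
\begin{equation}
\label{eq:poly}
\rk(\hat fU\mid U)\le j\delta\varepsilon .
\end{equation}

\emph{The second bound.} If $K\le p_j$, then by \eqref{eq:interp} there are polynomials $f_1,\dots,f_m$ of degree at most $j$ with $f_i(Z_k)=\tilde H_{k,i1}$ for all $k$. Thus $\cH_1=\sum_i\hat f_iU_i$. Combining \eqref{eq:separate}, \eqref{eq:r1}, \eqref{eq:r3} and \eqref{eq:poly},
\[
1\le\rk(\cH_1\mid U)\le\sum_{i=1}^m\rk(\hat f_iU\mid U)\le mj\delta\varepsilon .
\]
This proves (b).

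When $\delta\ge1$, we have $p_j\sim j^\delta/\delta!$. The largest $j$ allowed in (a) and the smallest allowed in (b) are then both of order $K^{1/\delta}$. When $\delta=0$, we have $p_j=1$, and the two parts coincide.
\end{proof}

We now compare this value with node selection. Call a scheme \emph{spatial} if each transmitted number involves the samples of a single instant. The active nodes and their filters may change from one instant to the next.

\begin{proposition}
\label{prop:spatial}
In a generic network, fix $\beta<\kappa=\lceil(Q+S)/m\rceil$. The MSE of spatial schemes with bandwidth at most $\beta$ is bounded away from zero, uniformly in $N$ and $\sigma$.

Moreover, let \eqref{eq:nsdasf} be applied to blocks $\bar y_k$ and $\bar d$, with $\sigma>0$. Suppose that each convex $g_k$ is unchanged when the signs of all inputs and outputs belonging to any one instant are flipped. This holds for the $\ell_1$, group and nuclear norms. Then the solution is a spatial scheme.
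\end{proposition}

\begin{proof}
A set of fewer than $\kappa$ nodes has fewer than $Q+S$ channels. The rows of its mixing matrix span a generic proper subspace of $\R^{Q+S}$, which does not contain the first coordinate vector. Its MSE is therefore at least some $c>0$, even without noise, and $c$ can be chosen common to all such sets. Different instants are uncorrelated, so they can be decoded separately. At most a fraction $\beta/\kappa$ of them have $\kappa$ or more active nodes. The MSE is thus at least $c(1-\beta/\kappa)$.

For the second claim, the objective is strictly convex and invariant under the sign flips. Its unique minimizer is therefore invariant as well. Every coefficient that links two different instants must then vanish.
\end{proof}

Below the threshold $\beta^\star$, the accuracy of the best linear scheme degrades in steps.

\begin{theorem}
\label{thm:stair}
Let $Q=m=1$, let $\ell\ge1$ be an integer, and let
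\[
1+\frac1\ell<\beta<1+\frac1{\ell-1},
\]
with no upper restriction when $\ell=1$. There is a $K_0=K_0(S,\beta)$ such that a generic network with $K\ge K_0$ satisfies
\[
D(\beta,\sigma)=\Theta(\sigma^{2/\ell})\qquad\text{as }\sigma\to0 .
\]
The lower bound holds for every network with $a_{k1}\ne0$ for all $k$.
\end{theorem}

\begin{proof}
The bandwidth in \eqref{eq:gradedperf} tends to $1+1/\ell$ as $j\to\infty$, which gives the upper bound.

For the lower bound, consider a scheme with bandwidth at most $\beta$ and MSE $\xi^2$. Let $C$ stack the $C_k$, so that $\|C\|\le\sqrt K$. Let $\hat a$ be built from the scalars $a_{k1}$. By \eqref{eq:mse}, each of
\[
E_1=W\hat hC-I,\qquad E_2=W\hat aC,\qquad E_3=\sigma W
\]
has squared Frobenius norm at most $N\xi^2$. Put $\gamma=\ell-(\ell-1)\beta>0$ and $\rho^2=(2\ell+2)/\gamma$. Each $E_i$ has norm at most $\rho\xi$ on a subspace $\mathcal{G}_i$ of codimension at most $N/\rho^2$.

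The tuples $(v_1,\dots,v_\ell)$ of vectors in $\R^N$ that satisfy
\begin{equation}
\label{eq:chain}
\hat hCv_i=\hat aCv_{i+1},\qquad 1\le i<\ell,
\end{equation}
form a space of dimension at least $\ell N-(\ell-1)T\ge\gamma N$. We also require $v_i\in\mathcal{G}_1\cap\mathcal{G}_2$ for all $i$, and $\hat hCv_\ell\in\mathcal{G}_3$. This removes at most $(2\ell+1)N/\rho^2<\gamma N$ dimensions, so a non-zero tuple remains.

If $\rho\xi\ge1/2$, the MSE is bounded below by a constant. Otherwise,
\[
\tfrac12\|v_i\|\le\|W\hat hCv_i\|=\|E_2v_{i+1}\|\le\rho\xi\|v_{i+1}\|,\qquad i<\ell .
\]
Hence $v_\ell\ne0$ and $\|v_1\|\le(2\rho\xi)^{\ell-1}\|v_\ell\|$. On the other hand, \eqref{eq:chain} gives $Cv_\ell=(\hat a^{-1}\hat h)^{\ell-1}Cv_1$. Thus $\|\hat hCv_\ell\|\le c_0\|v_1\|$, where $c_0$ depends only on the network and on $\ell$. It follows that
\[
\tfrac12\|v_\ell\|\le\|W\hat hCv_\ell\|\le\frac{\rho\xi}{\sigma}\,c_0\,(2\rho\xi)^{\ell-1}\|v_\ell\| .
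\]
This says that $c_0(2\rho\xi)^\ell\ge\sigma$, as required.
\end{proof}

In a network of given size, the steps do not continue all the way down to bandwidth one. The next result locates the point below which the error no longer vanishes.

\begin{theorem}
\label{thm:vanish}
Consider a generic network with $Q=m=1$. If $K\ge\binom{j+S}{S}$ with $j\ge1$, then $\beta^\circ\le1+S/j$. If $K<\binom{j+S}{S}$ with $j\ge2$, then $\beta^\circ\ge1+1/(j-1)$. For fixed $S$, it follows that $\beta^\circ=1+\Theta(K^{-1/S})$ as $K\to\infty$.
\end{theorem}

\begin{proof}
The upper bound is \eqref{eq:gradedperf} with $\ell=j$.

For the lower bound, there are at least $K$ non-constant monomials of degree at most $j$ in $S$ variables. By \eqref{eq:interp}, some polynomial of degree at most $j$ equals one at the origin and vanishes at every $a_k/h_k$. Its homogenization $f(h,a)$ to degree $j$ satisfies $f(1,0)=1$ and $f(h_k,a_k)=0$. Lemma \ref{lem:clifford} gives $L(h,a)=hL_0+\sum_ia_iL_i$ with $L_0^j=I_R$ and $L(h_k,a_k)^j=0$. So $L_0$ is invertible, and each $L(h_k,a_k)$ has rank at most $R(1-1/j)$.

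Given a scheme of bandwidth at most $\beta$, write $W=[W_1,\dots,W_K]$ and $F_k=W_kC_k$. The matrix
\[
\sum_kL(h_k,a_k)\otimes F_k=L_0\otimes\sum_kh_kF_k+\sum_iL_i\otimes\sum_ka_{ki}F_k
\]
has rank at most $\beta(1-1/j)RN$. By \eqref{eq:mse}, its squared Frobenius distance to $L_0\otimes I_N$ is at most a constant times $N\cdot\text{MSE}$. By the Eckart--Young theorem, this squared distance is at least
\[
\|L_0^{-1}\|^{-2}\big(1-\beta(1-1/j)\big)RN .
\]
The MSE is therefore bounded away from zero when $\beta<j/(j-1)$.
\end{proof}

Polynomial interpolation can be badly conditioned, so the constant in $O(\sigma^2)$ may be large. With enough randomly drawn nodes, this penalty can be removed.

\begin{proposition}
\label{prop:constant}
Let $Q=m=1$ and $S\ge2$, and draw the $(h_k,a_k)$ independently and uniformly from $[-1,1]^{S+1}$. For every $\beta>2$ and $\varepsilon>0$, almost surely, for all sufficiently large $K$,
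\[
\frac{\sigma^2}{\beta+\sigma^2}\le D(\beta,\sigma)\le(1+\varepsilon)\frac{\sigma^2}{\beta}\qquad\text{for all }\sigma>0 .
\]
The lower bound holds even if the interferers are removed.
\end{proposition}

\begin{proof}
Without interferers, the optimal error covariance is $(I+\sigma^{-2}C^T\hat h^2C)^{-1}$, and $\mathrm{tr}(C^T\hat h^2C)\le T$. The inequality between the arithmetic and harmonic means gives the lower bound.

For the upper bound, let $\phi(a)$ and $\psi(a)$ list the monomials of degrees $j-1$ and $j$ in $a\in\R^S$. Set $N=\mu_{j-1}$ and $p=\lfloor\beta N/2\rfloor$. For large $j$, we have $p\ge\mu_j$ and $N/(2p)<(1+\varepsilon)/\beta$. By \eqref{eq:interp}, there are points $u_1,\dots,u_p\in(-1,1)^S$ such that the $\psi(u_i)$ span $\R^{\mu_j}$ and any $N$ of the $\phi(u_i)$ are independent.

Forster's theorem \cite{forster} states that if any $N$ of $p\ge N$ vectors in $\R^N$ are independent, then an invertible linear map followed by normalization turns them into unit vectors whose outer products sum to $(p/N)I$. Let $\Gamma$ be such a map for the $\phi(u_i)$, and set $v(a)=\Gamma\phi(a)/\|\Gamma\phi(a)\|$.

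Use $2p$ nodes, and let node $k$ transmit $v(a_k)^T\bar y_k$. The rows of $\cH$ are $h_kv(a_k)^T$. The interference lies in the column space of the matrix $\Psi$ with rows $\psi(a_k)^T/\|\Gamma\phi(a_k)\|$. Let $\Pi$ project onto the orthogonal complement of this space. Zero forcing gives the error covariance $\sigma^2(\cH^T\Pi\cH)^{-1}$.

If the nodes' responses are the $2p$ points $(\pm1,u_i)$, then $\Psi^T\cH=0$ and $\cH^T\cH=(2p/N)I$. The MSE is then $\sigma^2N/(2p)$. At these points $\Psi$ has full column rank, so $(\cH^T\Pi\cH)^{-1}$ is continuous nearby. Almost surely, every neighborhood of each point eventually contains a node's response, which proves the claim.
\end{proof}

\section{Worked Example}
\label{sec:example}

With one target, four interferers and generic single-channel nodes, node selection needs five signals. By \eqref{eq:upper}, space-time fusion needs $3.5$ with $14$ nodes, $3$ with $30$ nodes, and $2.5$ with $140$ nodes.

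A regular array allows a much larger gain. Take $K=4N$ equally spaced single-channel nodes, and let $\theta_k=\pi(k-\frac12)/K$. The target reaches all nodes equally, and the interference occupies the high spatial frequencies:
\[
y_k(t)=d(t)+\sum_{i=2N-1}^{K-1}\cos(i\theta_k)\,s_i(t)+\sigma n_k(t).
\]
The vectors $(\cos(i\theta_k))_k$ with $0\le i<K$ form an orthogonal basis of $\R^K$. The weights of a spatial filter that cancels the interference are therefore the values of a polynomial of degree at most $2N-2$ in $\cos\theta_k$. Unless the filter is zero, at least $K/2+2$ nodes are active. As in Proposition \ref{prop:spatial}, spatial schemes with any smaller bandwidth have an MSE bounded away from zero.

Now let
\[
\varphi(\theta)=\big[1,\ \sqrt2\cos\theta,\ \dots,\ \sqrt2\cos((N-1)\theta)\big]^T .
\]
Node $k$ sends $z_k=\varphi(\theta_k)^T\bar y_k$, which is a single temporal frequency of its block. The receiver outputs $\frac1K\sum_k\varphi(\theta_k)z_k$. The entries of $\varphi(\theta)\varphi(\theta)^T$ only contain frequencies up to $2N-2$. By orthogonality,
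\[
\frac1K\sum_k\varphi(\theta_k)\varphi(\theta_k)^T=I,\qquad
\sum_k\cos(i\theta_k)\,\varphi(\theta_k)\varphi(\theta_k)^T=0
\]
for $2N-1\le i<K$. The target is undistorted and the interference cancels exactly. Since $\|\varphi(\theta)\|^2\le2N$, the MSE is
\[
\frac{\sigma^2}{NK^2}\sum_k\|\varphi(\theta_k)\|^4\le\frac{2N\sigma^2}{K}=\frac{\sigma^2}{2}.
\]
The whole network thus transmits four signals, whatever its size, against $K/2+2$ for the best node selection.

\section{Conclusion and Future Work}

For generic networks with white signals and known instantaneous mixing, we have found the limiting bandwidth of linear signal fusion at high SNR, and the rate at which it is approached as the network grows. The limit is $Q+1/m$ for any number $S\ge m$ of interferers. It is approached by letting many nodes each transmit a small fraction of a signal, a solution that the usual convex sparsity regularizers never produce.

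Several questions remain open. Our bounds match in their dependence on $K$ but not on $S$, and we do not know whether generic networks need exponentially many nodes in $S$ to reach a bounded bandwidth. The staircase has only been determined for $Q=m=1$ and away from its break points. Finally, we assumed known statistics. Since each encoder depends only on its own node's response, it is natural to look for a DASF-type algorithm that learns and tracks these encoders within the same bandwidth.

\end{document}
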